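\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\sspan}{span}
\DeclareMathOperator{\ev}{ev}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\Kk}{\mathbb{K}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
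\newtheorem{corollary}{Corollary}

\title{The algebra of Casimir functions\\ of a free nilpotent Lie group of large step\\ is not finitely generated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Polynomial invariants of the coadjoint representation, called Casimir functions, form a graded algebra.
We prove that for the free nilpotent Lie group of any rank $r \geqslant 2$ and any step $s \geqslant 59$ this algebra is not finitely generated.
So, the coadjoint representations of these groups are counterexamples to Hilbert's fourteenth problem,
and the centers of the corresponding enveloping algebras are not Noetherian.

For step 3 and rank $r \geqslant 3$ we prove that the known linear and determinantal Casimir functions generate the whole algebra if and only if $r \leqslant 9$.
\end{abstract}

\section*{Introduction}

This paper is concerned with the problem of listing all Casimir functions of a free nilpotent Lie group.
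These polynomials are the conservation laws shared by all left-invariant optimal control problems on the group.
They also correspond to bi-invariant differential operators.

Yu.\,L.~Sachkov~\cite{sachkov} gave a complete system of Casimir functions for step 2.
A.\,V.~Podobryaev~\cite{podobryaev} did the same for steps 3 and 4 and pointed out the difficulties that begin at step 5.
Here ``complete'' means that the system has the largest possible number of independent functions.
That number and the orbits in general position have also been studied in~\cite{burde-dekimpe,filbir} and, over finite fields, in~\cite{obrien-voll};
the last two papers treat every step.
However, an arbitrary Casimir function need not be a polynomial in the members of a complete system.
To list all Casimir functions one needs generators of the algebra that they form.
A.\,I.~Ooms~\cite{ooms} computed such generators for nilpotent Lie algebras of dimension at most 7.

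Our main result is that for large steps there is no finite list.
\emph{For every rank $r \geqslant 2$ and every step $s \geqslant 59$, over any field of characteristic zero,
the algebra of Casimir functions of the free nilpotent Lie algebra is not finitely generated} (Theorem~\ref{th-main}).
We also determine when the functions found in~\cite{podobryaev} for step 3 and rank $r \geqslant 3$ are sufficient:
the linear Casimir functions and all the minors considered there generate the algebra exactly when $r \leqslant 9$ (Theorem~\ref{th-step3}).
We do not decide finite generation for $4 \leqslant s \leqslant 58$, or for $s = 3$ and $r \geqslant 10$.

Nilpotent Lie algebras with an infinitely generated algebra of Casimir functions are known.
J.~Dixmier~\cite[4.9.20]{dixmier} obtained one as a semidirect product built from M.~Nagata's counterexample~\cite{nagata} to Hilbert's fourteenth problem,
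and later linear counterexamples~\cite{mukai,totaro,tevelev} can be used in the same way.
These Lie algebras are quotients of free nilpotent ones, but this says nothing about the free case, because Casimir functions of a quotient need not lift.
For instance, Nagata's action gives a Lie algebra of step 2, while all Casimir functions of a free 2-step algebra of even rank are polynomials in the central elements.
To our knowledge, no free nilpotent example was known.

A free algebra has no parameters in its structure constants, so the special configuration of points needed for a counterexample has to come from somewhere else.
In our proof it is encoded in the values of certain invariants.
First we remove generators of the Lie algebra one at a time by splitting off pairs of Darboux coordinates.
The Poisson structure stays linear and free, provided that generators of different weights are allowed.
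This leads to a linear action of a three-dimensional commutative group.
Then we interpret its invariants as sections of line bundles on a family of projective varieties.
One member of the family carries a nef line bundle with a base curve common to all its powers.

Several classical ideas are used.
The splitting relies on Dixmier's projection~\cite[Section~4.7]{dixmier}.
The passage between representations is the transfer principle~\cite{grosshans}, combined with the use of $\SL_2$ in C.\,S.~Seshadri's proof of Weitzenb\"ock's theorem~\cite{seshadri}.
Viewing invariants as sections of line bundles follows~\cite{nagata,mukai,totaro}.
The obstruction given by a non-torsion line bundle on an elliptic curve goes back to O.~Zariski~\cite{zariski};
see~\cite{ottem} for related examples among hypersurfaces in products of projective spaces.

Section~\ref{sec-defs} fixes the notation.
Generators are eliminated in Section~\ref{sec-elimination}, the linear action is obtained in Section~\ref{sec-linear},
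and its invariants are studied in Section~\ref{sec-bundles}, which ends with Theorem~\ref{th-main}.
Section~\ref{sec-step3} deals with step 3.
Consequences for invariant operators and control problems are given in Section~\ref{sec-applications}.

\section{\label{sec-defs}Definitions and notation}

Let $\Kk$ be a field of characteristic zero.

\begin{definition}
Take a finite set of generators and assign to each of them a weight from $\{1,\dots,s\}$.
\emph{A weighted free algebra of height $s$} is the quotient $\g = \g_1 \oplus \dots \oplus \g_s$ of the free Lie algebra on this set
by the span of all brackets of weight greater than $s$.
If there are $r$ generators and all have weight 1, then $\g$ is \emph{the free nilpotent Lie algebra of rank $r$ and step $s$}, denoted by $\g(r,s)$.
For $\Kk = \mathbb{R}$ its simply connected Lie group is called \emph{a free Carnot group}.
\end{definition}

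\begin{definition}
The symmetric algebra $S(\g) = \Kk[\g^*]$ carries the Poisson bracket that extends the Lie bracket.
Its Poisson center is denoted by $Y(\g)$. Elements of $Y(\g)$ are called \emph{Casimir functions}.
\end{definition}

Let $n_j$ be the number of generators of weight $j$, and let $N_{\g}(t) = \sum n_j t^j$.
Besides the weight, $\g$ is graded by \emph{the multidegree}, which counts the occurrences of each generator.
We use three standard facts, see~\cite[Chapter~II]{bourbaki} and~\cite{reutenauer}.

\emph{Witt's identity} states that
\begin{equation}
\label{eq-witt}
1 - N_{\g}(t) \equiv \prod_{j=1}^{s} (1-t^j)^{\dim \g_j} \pmod{t^{s+1}}.
\end{equation}

\emph{The Shirshov--Witt theorem} states that a subalgebra of a free Lie algebra is free.
If the subalgebra is graded, then any minimal homogeneous generating set is a free one.
Applying this to preimages, we see that a multigraded subalgebra of $\g$ is a weighted free algebra of height $s$ on multihomogeneous generators.

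\emph{Lazard's elimination theorem} concerns a partition $T \sqcup T'$ of the generators of a free Lie algebra.
The ideal generated by $T$ is complementary to the subalgebra generated by $T'$.
As a Lie algebra, this ideal is freely generated by the elements $\ad a_1 \cdots \ad a_k(\tau)$ with $k \geqslant 0$, $a_i \in T'$, $\tau \in T$.

\begin{remark}
\label{rem-field}
Each homogeneous component of $Y(\g)$ is given by linear equations with rational coefficients.
Hence the minimal number of generators of $Y(\g)$ in each degree does not depend on $\Kk$.
The same holds for the question whether given rational polynomials generate $Y(\g)$.
In Sections~\ref{sec-elimination}--\ref{sec-step3} we work over $\C$.
\end{remark}

For a vector bundle $\cE$ we denote by $\PP(\cE)$ the bundle of lines in its fibers.
Tensor products of line bundles are often written additively.
A line bundle on a projective variety is \emph{nef} if its degree on every irreducible curve is nonnegative.
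By Kleiman's theorem, the sum of a nef line bundle and an ample one is ample~\cite[Section~1.4]{lazarsfeld}.

\section{\label{sec-elimination}Elimination of generators}

\begin{proposition}
\label{prop-elimination}
Let $\g$ be a weighted free algebra of height $s$. Let $\xi$ and $\zeta$ be distinct generators of weights $i$ and $s-ki$, where $k \geqslant 1$.
Put $\eta = (\ad \xi)^{k-1}\zeta$ and $\omega = [\xi,\eta] \in \g_s$.
Then there is a graded subalgebra $\h$, weighted free of height $s$, such that
$$
\g = \h \oplus \sspan\{\xi,\eta,\omega\}, \qquad Y(\g)[\omega^{-1}] \simeq Y(\h)[\omega^{\pm 1}].
$$
In particular, if $Y(\g)$ is finitely generated, then so is $Y(\h)$.
\end{proposition}

\begin{proof}
Each of $\xi,\eta,\omega$ spans a multihomogeneous component of $\g$. Let $\h$ be the sum of the remaining components.
If a nonzero bracket of two multihomogeneous elements has the multidegree of $(\ad\xi)^j\zeta$, then one of them is proportional to $\xi$.
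So, $\h$ is a subalgebra, and $[\h,\g]$ has no component along $\omega$.
By the Shirshov--Witt theorem, $\h$ is weighted free on multihomogeneous generators.

Consider the Poisson algebra $A = S(\g)[\omega^{-1}]$ and put $P = \xi$, $Q = \eta/\omega$.
Since $\{P,Q\} = 1$, the locally nilpotent derivations $\ad P = \{P,\cdot\,\}$ and $\ad Q = \{Q,\cdot\,\}$ commute.
Let $Z$ be their common kernel, which is a Poisson subalgebra.
By Taylor's formula, $A = Z[P,Q]$ is a polynomial ring over $Z$, and the projection $A \to Z$ with kernel $(P,Q)$ is
\begin{equation}
\label{eq-projection}
\pi(a) = \sum_{j,l \geqslant 0} \frac{(-Q)^j P^l}{j!\, l!}\, (\ad P)^j (\ad Q)^l a .
\end{equation}
The Poisson center of $Z$ coincides with that of $A$, which is $Y(\g)[\omega^{-1}]$.
So, it is enough to find a Poisson isomorphism $S(\h)[\omega^{\pm1}] \to Z$.

Grade $A$ by giving $\g_j$ the degree $s-j$. There are no elements of negative degree, the bracket lowers the degree by $s$, and $\pi$ preserves the degree.
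Put $\varphi(b) = \pi(b)$ for each free generator $b$ of $\h$.
For generators of total weight $j$, any iterated bracket of their images has degree $s-j$, and so it vanishes when $j > s$.
Therefore $\varphi$ extends to a Lie homomorphism $\h \to Z$, and then to a Poisson homomorphism $\varphi : S(\h)[\omega^{\pm1}] \to Z$ that fixes $\omega$.
It preserves the multidegree.

Let $\m \subset A$ be the ideal generated by $\h$, $P$, $Q$.
We saw that $\{\h,\m\} \subset \m$. Thus \eqref{eq-projection} gives $\pi(b) \equiv b \pmod{\m^2}$ for $b \in \h$.
Also $\{\h,\m^2\} \subset \m^2$ and $\{\m^2,\m^2\} \subset \m^2$.
It follows that the elements $b \in \h$ with $\varphi(b) \equiv b \pmod{\m^2}$ form a subalgebra containing the generators.
Hence the composition
\begin{equation}
\label{eq-composition}
S(\h)[\omega^{\pm1}] \xrightarrow{\ \varphi\ } Z \simeq A/(P,Q) = S(\h)[\omega^{\pm1}]
\end{equation}
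sends every $b \in \h$ to $b$ plus terms of order at least two in $\h$.

Finally, give $\xi$ the degree $-1$, $\zeta$ the degree $k$, and every other generator of $\g$ the degree $s$.
Then $\omega$ has degree zero, and all components of $\h$ have positive degree.
Indeed, a nonzero bracket involving another generator contains $\xi$ fewer than $s$ times,
and a nonzero bracket involving $\zeta$ contains $\xi$ at most $k$ times.
The map~\eqref{eq-composition} preserves this grading.
So, it adds to each homogeneous basis vector of $\h$ a polynomial over $\C[\omega^{\pm1}]$ in basis vectors of smaller degree.
Such a triangular map is an automorphism. Thus $\varphi$ is an isomorphism.
\end{proof}

We call the passage from $\g$ to $\h$ \emph{an elimination in weight $i$}. By~\eqref{eq-witt},
\begin{equation}
\label{eq-series}
1 - N_{\h}(t) \equiv \frac{1 - N_{\g}(t)}{(1-t^i)(1-t^{s-i})} \pmod{t^s}.
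\end{equation}

\begin{example}
Let $\g = \g(2,3)$ be the Lie algebra of the Cartan group, with generators $\xi,\zeta$ and $k = 2$.
Then $\h = \sspan\{\zeta, [\zeta,[\xi,\zeta]]\}$ is commutative, and
$$
\omega\,\pi(\zeta) = \zeta\omega - \tfrac12 \eta^2 - \xi\,[\zeta,\eta].
$$
Up to sign, this is the quadratic Casimir function of~\cite[Example~1]{podobryaev}.
\end{example}

\begin{proposition}
\label{prop-bookkeeping}
Let $r \geqslant 2$ and $s \geqslant 59$. A finite sequence of eliminations transforms $\g(r,s)$ into a weighted free algebra of height $s$ that has\\
\emph{(1)} exactly three generators of weight at most $29$, of weights $2$, $28$, $29$\emph{;}\\
\emph{(2)} at least $17$ generators in each of the weights $s-2$, $s-28$, $s-29$.
\end{proposition}

\begin{proof}
Below $n_j$ refers to the current algebra. First make $r$ eliminations in weight 1.
Any other generator of weight less than $s$ can serve as $\zeta$.
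Such a generator exists at the start because $r \geqslant 2$, and later because $n_2 \geqslant 1$ by~\eqref{eq-series}.
We arrive at $1 - N(t) \equiv (1-rt)(1-t)^{-r} \pmod{t^{s-1}}$, that is,
$$
n_1 = 0, \qquad n_j = (j-1)\binom{r+j-2}{j} \geqslant j-1 \quad \text{for } 2 \leqslant j \leqslant s-2.
$$

Now go through the stages $i = 2,\dots,29$. At stage $i$ we make eliminations in weight $i$, with $\zeta$ of weight $s-i$.
We stop at $n_i = 1$ if $i \in \{2,28,29\}$, and at $n_i = 0$ otherwise.
Note that $s - i \geqslant 30 > i$. Formula~\eqref{eq-series} can be written as
$$
N_{\h} \equiv \frac{1}{1-t^{s-i}} \left( \frac{N_{\g} - t^i}{1-t^i} - t^{s-i} \right) \pmod{t^s}.
$$
So, one elimination keeps $n_j$ for $j < i$, lowers $n_i$ by one, lowers $n_{s-i}$ by at most one, and does not lower any other $n_j$ with $j < s$.
In particular, at the beginning of stage $i$ we have $n_j \geqslant j-1$ for $i \leqslant j \leqslant s-i$.
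It remains to show that $n_{s-i} \geqslant 17$ throughout stage $i$.
This makes each elimination possible, and it also gives~(2).

Suppose that $s > 3i$. Then $n_{s-2i} \geqslant 1$ throughout the stage.
This coefficient contributes to the new $n_{s-i}$ and makes up for the loss. So, $n_{s-i}$ stays at least $s-i-1 \geqslant 29$.

Suppose that $s \leqslant 3i$. Put $j = s-i$, so that $30 \leqslant j \leqslant 2i$.
Let $d_a = \dim \g(r,s)_a$. From $r^a = \sum_{b | a} b\,d_b$ we get
$$
r^a - 2r^{a/2} \leqslant a\,d_a \leqslant r^a .
$$
Let $\h$ be the algebra at the beginning of stage $i$.
No element of weight $j$ has been removed so far, thus $\dim \h_j = d_j$.
In weights below $i$ the algebra $\h$ has only a line of weight 2 and, if $i = 29$, a line of weight 28.
Hence $[\h,\h]_j$ is spanned by brackets with these lines and, if $j = 2i$, by $[\h_i,\h_i]$. This gives
$$
\dim [\h,\h]_j \leqslant d_{j-2} + d_{j-28} + 2r^j/j^2 .
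$$
At this moment $n_j = d_j - \dim[\h,\h]_j$. The stage consists of at most $d_i \leqslant r^{j-1}/(j-1)$ eliminations.
Using $r \geqslant 2$ and $j \geqslant 30$, we see that throughout the stage
$$
n_j \geqslant \frac{r^j}{j} \left( 1 - 2^{-14} - \frac{30}{4 \cdot 28} - 15 \cdot 2^{-28} - \frac{2}{30} - \frac{30}{2 \cdot 29} \right) > \frac{r^j}{10 j} > 17 . \qedhere
$$
\end{proof}

\section{\label{sec-linear}Reduction to a linear action}

Consider the commutative algebras
$$
W_2 = \C[x,y_1,y_2]/(x^{15},\, xy_1,\, xy_2,\, y_1^2,\, y_1y_2,\, y_2^2), \quad W_1 = W_2/(y_2), \quad W_0 = W_2/(x^2,y_1,y_2)
$$
of dimensions 17, 16, 2. Multiplications by $x$, $y_1$, $y_2$ are commuting nilpotent operators on them.
Their exponentials define representations of the additive group $U = \C^3$. Put
$$
\mathcal{I} = S\bigl(W_0^{\oplus 2} \oplus W_1^{\oplus 16} \oplus W_2^{\oplus 17}\bigr)^U .
$$

\begin{proposition}
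\label{prop-retract}
Let $\h$ be a weighted free algebra of height $s \geqslant 59$ with properties \emph{(1)} and \emph{(2)} of Proposition~\emph{\ref{prop-bookkeeping}}.
Then $\mathcal{I}$ is a quotient of $Y(\h)$.
\end{proposition}

\begin{proof}
Call the generators of weights $2, 28, 29$ respectively $x, y_1, y_2$.
Choose 2 generators of weight $s-2$, 16 generators of weight $s-28$ and 17 generators of weight $s-29$.
Let $\mathfrak{a}$ be the ideal that they generate, and let $\mathfrak{b}$ be the subalgebra generated by all the other generators.
Then $\h = \mathfrak{b} \ltimes \mathfrak{a}$. The ideal $\mathfrak{a}$ is commutative since $2(s-29) > s$.

By Lazard's theorem, $\mathfrak{a}$ is a direct sum of $\mathfrak{b}$-modules, one for each chosen generator.
The module of a generator of weight $s-c$ has a basis of all words of weight at most $c$ in the generators of $\mathfrak{b}$, which act by left multiplication.
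For $c = 2$ these words are $1, x$. For $c = 28$ they are $1, x, \dots, x^{14}, y_1$. For $c = 29$ the word $y_2$ is added.
So, the modules are $W_0$, $W_1$, $W_2$, and $S(\mathfrak{a})^{\mathfrak{b}} = \mathcal{I}$.

The projection $S(\h) \to S(\mathfrak{a})$ that kills $\mathfrak{b}$ commutes with the action of $\mathfrak{b}$, so it maps $Y(\h)$ into $\mathcal{I}$.
Since $\mathfrak{a}$ is commutative, $\mathcal{I} \subset Y(\h)$. Thus the map is onto.
\end{proof}

Let $V$ be the space of forms of degree 14 on $\C^2$. For $e \in \C^2$ let $\ev_e \in V^*$ be the evaluation at $e$.
Let $X$ be the affine space with coordinates
$$
f \in V^{11}, \quad g \in V^3, \quad e \in \C^2, \quad z \in \C, \quad u \in \C^{11}, \quad v \in \C^3, \quad \psi \in V^*.
$$
Denote by $\cR \subset \C[X]$ the algebra of polynomials invariant under all \emph{translations}
\begin{equation}
\label{eq-translations}
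u \mapsto u + t_1 f(e), \qquad v \mapsto v + t_2\, g(e), \qquad \psi \mapsto \psi - (t_1 + z t_2) \ev_e, \qquad t_1,t_2 \in \C,
\end{equation}
which fix $f,g,e,z$.

\begin{proposition}
\label{prop-transfer}
If $\mathcal{I}$ is finitely generated, then so is $\cR$.
\end{proposition}

\begin{proof}
The number of copies of $W_j$ in the definition of $\mathcal{I}$ equals $\dim W_j$.
So, $\mathcal{I}$ is the algebra of polynomials on $\prod \mathrm{End}(W_j)$ invariant under right multiplication by $U$.
The three determinants are invariant. Inverting them, we see that $\C[\Gamma]^U$ is finitely generated, where $\Gamma = \prod \GL(W_j)$.

Take the $\Gamma$-module $M = W_1^{\oplus 11} \oplus W_2^{\oplus 3} \oplus W_2^*$.
Let $n \in U$ act on $\Gamma \times M$ by $(\gamma,w) \mapsto (\gamma n^{-1}, nw)$.
The substitution $(\gamma,w) \mapsto (\gamma,\gamma w)$ shows that $\C[\Gamma \times M]^U \simeq \C[\Gamma]^U \otimes \C[M]$ is finitely generated.
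The reductive group $\C^* \times \GL(W_1) \times \GL(W_2)$, where $\C^*$ consists of the matrices $\mathrm{diag}(t,1) \in \GL(W_0)$,
acts on this algebra by left multiplication on $\Gamma$.
By Hilbert's theorem, its algebra of invariants $\C[\SL(W_0) \times M]^U$ is finitely generated.

Identify $W_0$ with $\C^2$, and let $e_0$ span the kernel of $x$ in it.
The operator $x$ acts on $\C[x]/(x^{15})$ as one Jordan block.
Hence this space can be identified with the $\SL_2$-module $V$ compatibly with the action of $x \in \mathfrak{sl}_2$.
An $x$-invariant functional on it is unique up to a factor, so we may assume that the constant term becomes $\ev_{e_0}$.
Let $\SL_2$ act trivially on the vectors $y_1,y_2$. Then $M$ becomes an $\SL_2$-module.

The map $(\gamma,w) \mapsto (e, \gamma w)$ with $e = \gamma e_0$ identifies the quotient of $\SL_2 \times M$ by $\exp(\C x)$ with $(\C^2 \setminus 0) \times M$.
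Regular functions on this quotient are the polynomials on $\C^2 \times M$.
Write the components of $\gamma w$ as
$$
f + u y_1 \in W_1^{\oplus 11}, \qquad g + v' y_1 + v y_2 \in W_2^{\oplus 3}, \qquad (\psi, z_1, z) \in V^* \oplus \C \oplus \C = W_2^*.
$$
Since $\ev_{e_0} \circ\, \gamma^{-1} = \ev_e$, the element $\exp(t_1y_1 + t_2y_2)$ acts in these coordinates by
$$
u \mapsto u + t_1 f(e), \quad v' \mapsto v' + t_1 g(e), \quad v \mapsto v + t_2\, g(e), \quad \psi \mapsto \psi - (z_1t_1 + zt_2)\ev_e .
$$
Invert the invariant $z_1$ and replace $\psi, z$ by $\psi/z_1, z/z_1$.
Then replace $v'$ by the invariant vector $v'' = v' + zv + \psi(g)$.
The algebra of invariants becomes $\cR[z_1^{\pm1}, v''_1, v''_2, v''_3]$. It is finitely generated, and $\cR$ is its quotient.
\end{proof}

\section{\label{sec-bundles}Vector bundles and infinite generation}

Let $B \subset V^{11} \times V^3$ be the open set of pairs $(f,g)$ such that $g(e) \neq 0$ for all $e \neq 0$.
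On $\PP^1 \times B$ define vector bundles
$$
\cE = \bigl(\cO^{11} \oplus (V^* \otimes \cO) \oplus \cO^3\bigr) \big/ \cO(-14)^2, \qquad \cF = \cO^3 / \cO(-14).
$$
The subbundle in the first formula is spanned by the vectors
\begin{equation}
\label{eq-relations}
(f(e),\, -\ev_e,\, 0), \qquad (-f(e),\, 0,\, g(e)),
\end{equation}
which are everywhere independent. The subbundle in the second formula is spanned by $g(e)$.
The projection to the last summand induces a map $\rho : \cE \to \cF$. Put
$$
\cQ = \{ (\ell_1,\ell_2) \in \PP(\cE) \times_{\PP^1 \times B} \PP(\cF) \ | \ \rho(\ell_1) \subset \ell_2 \}.
$$
The morphism $\cQ \to B$ is projective. Denote its fiber over $b \in B$ by $\cQ_b$.
Let $L_1$, $L_2$ be the duals of the tautological line bundles $\ell_1$, $\ell_2$, and let $H$ be the pullback of $\cO_{\PP^1}(1)$.

\begin{proposition}
\label{prop-nef}
Assume that $\cR$ is finitely generated. Let $b \in B$, and let $D$ be an integer combination of $L_1$, $L_2$, $H$ that is nef on $\cQ_b$.
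Then for every point of $\cQ_b$ some positive multiple of $D$ has a section over $\cQ_b$ that does not vanish at this point.
\end{proposition}

\begin{proof}
Grade $\C[X]$ by $\mathbb{Z}^3$, putting $\deg f = \deg g = 0$ and
$$
\deg u = \deg \psi = (1,0,0), \quad \deg v = (0,1,0), \quad \deg z = (1,-1,0), \quad \deg e = (0,0,1).
$$
The two vector fields generating~\eqref{eq-translations} are homogeneous, so $\cR$ is graded.
We identify a degree $(a_1,a_2,a_3)$ with the line bundle $a_1L_1 + a_2L_2 + a_3H$.

For a point of $X$ with $(f,g) \in B$ and $e \neq 0$, let $\lambda_1 \in \cE$ be the class of $(u,\psi,zv)$ and $\lambda_2 \in \cF$ the class of $v$.
Let $X^\circ$ be the open set where both classes are defined and nonzero.
Its complement in the preimage of $B$ has codimension at least two, since it is contained in the union of the sets $e = 0$, $v \in \C g(e)$, $\psi \in \C \ev_e$.
As $\rho(\lambda_1) = z\lambda_2$, we get a morphism $X^\circ \to \cQ$.

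Two points of $X^\circ$ have the same data $(f,g,e,\lambda_1,\lambda_2)$ if and only if they differ by a translation.
Moreover, any local generators $e,\lambda_1,\lambda_2$ of the three tautological bundles on $\cQ$ lift locally to a morphism to $X^\circ$.
Indeed, define $z$ by $\rho(\lambda_1) = z\lambda_2$, lift $\lambda_2$ to $v$, and use~\eqref{eq-relations} to choose a lift of $\lambda_1$ with last component $zv$.
Consequently, a homogeneous element of $\cR$ gives a section of the corresponding line bundle on $\cQ$.
Conversely, such a section over an open set gives a homogeneous invariant function on the preimage of this set in $X^\circ$.

Fix a point $p \in X^\circ$ over the given point of $\cQ_b$.
Let $\Sigma$ be the set of degrees of homogeneous elements of $\cR$ that do not vanish at $p$.
Choose finitely many homogeneous generators of $\cR$. The semigroup $\Sigma$ is generated by the degrees of those generators that do not vanish at $p$.
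So, the cone spanned by $\Sigma$ is closed, and each of its integer points has a positive multiple in $\Sigma$.

Let $D'$ be an integer combination of $L_1,L_2,H$ that is ample on $\cQ_b$.
A line bundle that is ample on one fiber of a proper morphism is relatively ample over a neighborhood of the corresponding point~\cite[Th\'eor\`eme~4.7.1]{ega}.
Take this neighborhood in the form $\{\Delta \neq 0\} \subset B$, where $\Delta$ is a polynomial in $f,g$.
Over this affine set, a positive multiple of $D'$ has a section that does not vanish at the given point.
The corresponding function on $X^\circ \cap \{\Delta \neq 0\}$ extends to $X \cap \{\Delta \neq 0\}$ by the codimension estimate above.
Multiplying it by a power of $\Delta$, we get an element of $\cR$. Thus $D'$ lies in the cone of $\Sigma$.

The bundle $D_0 = L_1 + L_2 + cH$ is ample on $\cQ_b$ for large $c$. Hence $kD + D_0$ is ample for all $k \geqslant 0$.
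Since the cone is closed, it contains $D$. So, a positive multiple of $D$ belongs to $\Sigma$.
\end{proof}

We now construct a fiber for which the conclusion fails. We start from a classical surface.
Let $e$ and $p$ be homogeneous coordinates on the factors of $\PP^1 \times \PP^1$, and let $C$ be a smooth curve of bidegree $(2,2)$. It has genus 1.
Choose a set $\Theta$ of eight distinct points of $C$ such that

(a) no nonempty subset of $\Theta$ is the divisor of a section of a bundle $\cO_C(a_1,a_2)$;

(b) the bundle $\cO_C(2,2)(-\Theta)$, which has degree zero, is not a torsion element of the Picard group.

\noindent These conditions exclude only countably many proper subvarieties of $C^8$.

\begin{proposition}
\label{prop-surface}
There is a $2 \times 2$ matrix $A(e)$ of binary quartics with $\det A \not\equiv 0$ such that
$$
S = \{ (e,p,q) \in (\PP^1)^3 \ | \ A(e)p \wedge q = 0 \}
$$
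is the blow-up of $\PP^1 \times \PP^1$ at $\Theta$. Let $H_e,H_p,H_q$ be the pullbacks of $\cO(1)$ from the three factors.
Then $H_p + H_q - 2H_e$ is nef on $S$, and all sections of its positive multiples vanish on the strict transform $\widetilde{C}$ of $C$.
\end{proposition}

\begin{proof}
The restriction of forms of bidegree $(4,1)$ to $C$ is injective. The space of these forms and $H^0(C,\cO_C(4,1))$ both have dimension 10, so the restriction is bijective.
Hence the forms vanishing at $\Theta$ make up a pencil, with a basis $\alpha_1,\alpha_2$.
It cuts out on $C$ the divisor $\Theta$ plus a complete linear system of degree 2, which has no base points.
A common component of $\alpha_1$ and $\alpha_2$ would cut out a nonempty part of $\Theta$, contrary to~(a).
The intersection number of two curves of bidegree $(4,1)$ is 8. So, the scheme of common zeros is the reduced set $\Theta$.

Put $A(e)p = (\alpha_1(e,p),\alpha_2(e,p))$. Since there are only finitely many common zeros, $\det A \not\equiv 0$.
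The equation $q_2\alpha_1 = q_1\alpha_2$ defines the blow-up at $\Theta$.
If $E$ is the exceptional divisor, then $H_q = 4H_e + H_p - E$, and therefore
$$
H_p + H_q - 2H_e = 2H_e + 2H_p - E = \cO_S(\widetilde{C}).
$$
The curve $\widetilde{C}$ is irreducible and has self-intersection zero, so this bundle is nef.
Its restriction to $\widetilde{C}$ is the bundle from~(b). No positive multiple of that bundle has a nonzero section.
\end{proof}

\begin{proposition}
\label{prop-fiber}
There are a point $b \in B$ and a closed embedding $S \subset \cQ_b$ such that $D = L_1 + L_2 + 8H$ is nef on $\cQ_b$ and $D|_S = H_p + H_q - 2H_e$.
\end{proposition}

\begin{proof}
All bundles in this proof are taken over $\PP^1 \times \{b\}$. Put $g = (e_1^{14}, e_1^7e_2^7, e_2^{14})$. The map
$$
v \mapsto (e_2^7v_1 - e_1^7v_2,\ e_2^7v_2 - e_1^7v_3)
$$
identifies $\cF$ with $\cO(7)^2$. The matrix $A$ gives an injective map of sheaves $\cO(3)^2 \to \cF$.
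Let $\cG \subset \cO^3$ be the preimage of its image. We have an exact sequence
\begin{equation}
\label{eq-G}
0 \to \cO(-14) \to \cG \to \cO(3)^2 \to 0 .
\end{equation}
So, $\cG$ is a vector bundle of rank 3 and degree $-8$. Being a subsheaf of $\cO^3$, it is a sum of bundles $\cO(-a_j)$ with $a_j \geqslant 0$ and $a_1+a_2+a_3 = 8$.

The monomials of degree $a$ embed $\cO(-a)$ into $\cO^{a+1}$ with quotient $\cO(1)^a$.
Taking the sum of three such maps, we get an embedding of vector bundles $\iota : \cG \to \cO^{11}$ with quotient $\cO(1)^8$.
Define $f \in V^{11}$ as the restriction of $\iota$ to $\cO(-14)$, and put $b = (f,g)$.

The map $\sigma \mapsto (-\iota(\sigma), 0, \sigma)$ embeds $\cG$ as a subbundle of $\cO^{11} \oplus (V^* \otimes \cO) \oplus \cO^3$.
It takes $\cO(-14)$ to the span of the second vector in~\eqref{eq-relations}. The first vector never lies in its image, since $\ev_e \neq 0$.
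By~\eqref{eq-G} we obtain a subbundle $\cA \simeq \cO(3)^2$ of $\cE$, and $\rho|_{\cA} = A$.
The quotient $\cE/\cA$ maps onto $(V^* \otimes \cO)/\cO(-14) \simeq \cO(1)^{14}$.
The kernel is $(\cO^{11} \oplus \cO^3)/\cG$, which maps onto $\cO^{11}/\iota(\cG) \simeq \cO(1)^8$ with kernel $\cO^3$.
Thus $\cE/\cA$ has a filtration in which every quotient is $\cO$ or $\cO(1)$.

The subset of $\cQ_b$ given by $\ell_1 \subset \cA$ is the surface $S$.
On it $L_1 = H_p - 3H_e$ and $L_2 = H_q - 7H_e$, which gives the formula for $D|_S$.
By Proposition~\ref{prop-surface}, $D$ has nonnegative degree on curves contained in $S$.

Take an irreducible curve of $\cQ_b$ that is not contained in $S$. On its normalization the map $\ell_1 \to \cE/\cA$ is nonzero.
Hence $\ell_1$ has a nonzero map to the pullback of $\cO$ or of $\cO(1)$. So, $L_1 + H$ has nonnegative degree on the curve.
The bundle $L_2 + 7H$ is generated by global sections, because $\cF \simeq \cO(7)^2$.
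Thus $D = (L_1 + H) + (L_2 + 7H)$ has nonnegative degree on this curve as well.
\end{proof}

\begin{theorem}
\label{th-main}
Let $\g$ be the free nilpotent Lie algebra of rank $r \geqslant 2$ and step $s \geqslant 59$ over a field of characteristic zero.
Then the algebra $Y(\g)$ of Casimir functions is not finitely generated.
\end{theorem}

\begin{proof}
By Remark~\ref{rem-field} we may work over $\C$. Suppose that $Y(\g)$ is finitely generated.
By Propositions~\ref{prop-elimination}--\ref{prop-transfer}, so is $\cR$.
Take $b$ and $D$ from Proposition~\ref{prop-fiber} and apply Proposition~\ref{prop-nef} to a point of $\widetilde{C} \subset S \subset \cQ_b$.
We get a section of a positive multiple of $D|_S$ that does not vanish on $\widetilde{C}$. This contradicts Proposition~\ref{prop-surface}.
\end{proof}

\begin{remark}
The bound on the step comes from the construction, and we do not claim that it is sharp.
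We used forms of degree 14. The weights $2,28,29$ allow the word $x^{14}$ and distinguish $y_1$ from $y_2$, while excluding the word $xy_1$.
The inequality $s > 2 \cdot 29$ makes the ideal $\mathfrak{a}$ commutative.
\end{remark}

\section{\label{sec-step3}Free Carnot groups of step 3}

Let $\g = \g(r,3)$ with $r \geqslant 3$, and put $d = \dim \g_2 = \binom{r}{2}$.
We have $\g_3 = (\g_1 \otimes \g_2)/\Lambda^3\g_1$.
So, $\g_3^*$ is a space of $r \times d$ matrices $\beta$, with rows $\beta_1,\dots,\beta_r \in \g_2^*$, defined by $\binom{r}{3}$ linear equations.
This matrix is denoted by $B^{12}_p$ in~\cite{podobryaev}.
The coadjoint action on pairs $(y,\beta) \in \g_2^* \oplus \g_3^*$ adds to $y$ arbitrary linear combinations of the rows of $\beta$.
As observed in~\cite{podobryaev}, the minors of order $r+1$ of the matrix $\beta$ with the extra row $y$ are Casimir functions.
They are the coordinates of $\beta_1 \wedge \dots \wedge \beta_r \wedge y$. We call them \emph{the bordered minors}.

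\begin{proposition}
\label{prop-corank}
The set of matrices of rank $r-j$ has codimension at least $j(d-r+j) - \binom{j}{3}$ in $\g_3^*$.
The set of all matrices of rank less than $r$ has codimension at least $d-r+1$.
\end{proposition}

\begin{proof}
Let $K \subset \g_1$ be a subspace of dimension $j$. Since $(K \otimes \Lambda^2\g_1) \cap \Lambda^3\g_1 = \Lambda^3K$, we have $\dim[K,\g_2] = jd - \binom{j}{3}$.
This is the number of independent linear conditions for $\beta : \g_1 \to \g_2^*$ to vanish on $K$.
The subspaces $K$ depend on $j(r-j)$ parameters. This gives the estimate for all matrices of rank at most $r-j$. The second claim is the case $j = 1$.
\end{proof}

\begin{theorem}
\label{th-step3}
For the free nilpotent Lie algebra $\g$ of step $3$ and rank $r \geqslant 3$ over a field of characteristic zero,
the algebra $Y(\g)$ is generated by $\g_3$ and the bordered minors if and only if $r \leqslant 9$.
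\end{theorem}

\begin{proof}
By Proposition~\ref{prop-corank}, a general $\beta$ has rank $r$.
Thus the equations $\{\g_2,F\} = 0$ imply that a Casimir function $F$ does not depend on the variables from $\g_1$.
So, $Y(\g)$ consists of the polynomials $F(y,\beta)$ invariant under adding rows of $\beta$ to $y$.
For $r = 3$ we have $d = r$ and $Y(\g) = S(\g_3)$. Assume now that $r \geqslant 4$, so that $d - r + 1 \geqslant 3$.

Let $\mathcal{C}$ be the variety of pairs $(\beta,w)$, where $\beta$ is any $r \times d$ matrix and
$w \in \Lambda^{r+1}\Pi$ for some $(r+1)$-dimensional subspace $\Pi \subset \g_2^*$ containing the rows of $\beta$.
It is the image of the map $(M_1,M_2) \mapsto (M_1M_2, \Lambda^{r+1}M_2)$ on pairs of matrices of sizes $r \times (r+1)$ and $(r+1) \times d$.
By the first fundamental theorem~\cite{weyl}, this map is the quotient by $\SL_{r+1}$.
Hence $\mathcal{C}$ is an irreducible affine cone, and it is Cohen--Macaulay by the Hochster--Roberts theorem~\cite{hochster-roberts}.
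Over the matrices of rank $r$ it is a vector bundle with fiber $\g_2^*/\sspan\{\beta_1,\dots,\beta_r\}$.
Over a matrix of rank $r-j$ its fiber is the cone over a Grassmannian, of dimension $(j+1)(d-r-1)+1$.

Let $\cZ \subset \mathcal{C}$ be the subscheme given by the $\binom{r}{3}$ equations $\beta \in \g_3^*$, and let $\cZ_j$ be its part where $\rk \beta = r-j$.
The open part $\cZ_0$ is smooth and irreducible of dimension
$$
n = \dim \g_3 + d - r = \dim \mathcal{C} - \binom{r}{3}.
$$
Regular functions on $\cZ_0$ are the invariant functions of $(y,\beta)$ that are regular where $\rk \beta = r$.
By Proposition~\ref{prop-corank} they are polynomials, so $\cO(\cZ_0) = Y(\g)$.
The subalgebra generated by $\g_3$ and the bordered minors is the coordinate ring of the closure $\overline{\cZ}_0$.
The same proposition and the formula for the fibers give
\begin{equation}
\label{eq-strata}
\dim \cZ_j \leqslant n - j(j+1) + \binom{j}{3},
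\end{equation}
with equality for $j = r$, where $\beta = 0$.

Let $r \leqslant 9$. For $j = 1,\dots,9$ the numbers $j(j+1) - \binom{j}{3}$ are $2,6,11,16,20,22,21,16,6$.
So, $\dim \cZ = n$, and $\cZ$ is a complete intersection in $\mathcal{C}$. Hence it is Cohen--Macaulay.
It is smooth outside a set of codimension at least two, thus it is normal by Serre's criterion.
Therefore $\cZ = \overline{\cZ}_0$ and $\cO(\cZ) = \cO(\cZ_0) = Y(\g)$.

Let $r \geqslant 10$. Then $\binom{r}{3} > r(r+1)$, so $\dim \cZ_r > n$, and $\cZ$ has components other than $\overline{\cZ}_0$.
On all of them $\rk \beta < r$. We use Grothendieck's connectedness theorem~\cite[Expos\'e~XIII, Th\'eor\`eme~2.1]{sga}:
a subset cut out by $k \leqslant N-2$ homogeneous equations in an irreducible affine cone of dimension $N$
cannot be disconnected by removing a closed subcone of dimension less than $N-k-1$.
It follows that $\overline{\cZ}_0$ meets the other components in dimension $n-1$.
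So, all minors of order $r$ of $\beta$ vanish on a prime divisor of $\overline{\cZ}_0$.

The algebra $Y(\g)$ is factorial, because every factor of a nonzero invariant of a unipotent group is an invariant.
If it were the coordinate ring of $\overline{\cZ}_0$, then the minors of order $r$ would have a nonconstant common factor.
This is impossible, since their common zeros have codimension at least 3 in $\g_3^*$.
\end{proof}

\section{\label{sec-applications}Applications to invariant operators and control theory}

\begin{corollary}
Let $r \geqslant 2$ and $s \geqslant 59$. The center of the enveloping algebra of $\g(r,s)$ is not Noetherian.
In particular, the bi-invariant differential operators on the free Carnot group of rank $r$ and step $s$ are not generated by operators of bounded order.
\end{corollary}

\begin{proof}
For a nilpotent Lie algebra, symmetrization is an algebra isomorphism of $Y(\g)$ onto the center of the enveloping algebra~\cite[4.8.12]{dixmier}.
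A Noetherian nonnegatively graded algebra whose part of degree zero is $\Kk$ is finitely generated. So, the first claim follows from Theorem~\ref{th-main}.
For the second one, note that bi-invariant operators of bounded order form a finite-dimensional space.
\end{proof}

Consider left-invariant sub-Riemannian problems on a free Carnot group with the distribution generated by $\g_1$.
The normal Hamiltonian of such a problem is a positive definite element $\mathcal{H} \in S^2(\g_1)$.
The vertical subsystem of the Pontryagin maximum principle is the Hamiltonian system of $\mathcal{H}$ on $\g^*$.

\begin{corollary}
The polynomial first integrals common to the vertical subsystems of all these problems form an algebra that is not finitely generated when $r \geqslant 2$ and $s \geqslant 59$.
For $s = 3$ and $3 \leqslant r \leqslant 9$ it is generated by $\g_3$ and the bordered minors.
\end{corollary}

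\begin{proof}
Positive definite forms span $S^2(\g_1)$. So, a common integral $F$ satisfies $2\xi\{\xi,F\} = \{\xi^2,F\} = 0$ for all $\xi \in \g_1$.
Since $\g_1$ generates $\g$, the common integrals are exactly the Casimir functions. Now apply Theorems~\ref{th-main} and~\ref{th-step3}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bourbaki} N.~Bourbaki, \emph{Lie Groups and Lie Algebras, Chapters 1--3}, Springer, 1989.

\bibitem{burde-dekimpe} D.~Burde, K.~Dekimpe, The index of nilpotent Lie algebras, arXiv:2505.08331.

\bibitem{dixmier} J.~Dixmier, \emph{Enveloping Algebras}, Grad. Stud. Math. 11, AMS, 1996.

\bibitem{filbir} F.~Filbir, D.~Nobile, M.~Rauscher, Fourier inversion on the group of signatures, arXiv:2509.06106.

\bibitem{grosshans} F.\,D.~Grosshans, \emph{Algebraic Homogeneous Spaces and Invariant Theory}, Lecture Notes in Math. 1673, Springer, 1997.

\bibitem{ega} A.~Grothendieck, \'El\'ements de g\'eom\'etrie alg\'ebrique III, premi\`ere partie, \emph{Publ. Math. IH\'ES} 11 (1961).

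\bibitem{sga} A.~Grothendieck, \emph{Cohomologie locale des faisceaux coh\'erents et th\'eor\`emes de Lefschetz locaux et globaux (SGA~2)}, North-Holland, 1968.

\bibitem{hochster-roberts} M.~Hochster, J.\,L.~Roberts, Rings of invariants of reductive groups acting on regular rings are Cohen--Macaulay, \emph{Adv. Math.} 13 (1974), 115--175.

\bibitem{lazarsfeld} R.~Lazarsfeld, \emph{Positivity in Algebraic Geometry I}, Springer, 2004.

\bibitem{mukai} S.~Mukai, Counterexample to Hilbert's fourteenth problem for the 3-dimensional additive group, RIMS preprint 1343, 2001.

\bibitem{nagata} M.~Nagata, On the 14-th problem of Hilbert, \emph{Amer. J. Math.} 81 (1959), 766--772.

\bibitem{obrien-voll} E.\,A.~O'Brien, C.~Voll, Enumerating classes and characters of $p$-groups, \emph{Trans. Amer. Math. Soc.} 367 (2015), 7775--7796.

\bibitem{ooms} A.\,I.~Ooms, The Poisson center and polynomial, maximal Poisson commutative subalgebras, especially for nilpotent Lie algebras of dimension at most seven, arXiv:1110.0363.

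\bibitem{ottem} J.\,C.~Ottem, Birational geometry of hypersurfaces in products of projective spaces, \emph{Math. Z.} 280 (2015), 135--148.

\bibitem{podobryaev} A.\,V.~Podobryaev, Casimir functions of free nilpotent Lie groups of steps three and four, arXiv:2006.00224.

\bibitem{reutenauer} C.~Reutenauer, \emph{Free Lie Algebras}, Oxford University Press, 1993.

\bibitem{sachkov} Yu.\,L.~Sachkov, Co-adjoint orbits and time-optimal problems for two-step free-nilpotent Lie groups, arXiv:2002.07149.

\bibitem{seshadri} C.\,S.~Seshadri, On a theorem of Weitzenb\"ock in invariant theory, \emph{J. Math. Kyoto Univ.} 1 (1962), 403--409.

\bibitem{tevelev} J.~Tevelev, Hilbert's 14th problem for $\mathbb{G}_a \times \mathbb{G}_a$, arXiv:2612.09366.

\bibitem{totaro} B.~Totaro, Hilbert's fourteenth problem over finite fields, and a conjecture on the cone of curves, arXiv:0808.0695.

\bibitem{weyl} H.~Weyl, \emph{The Classical Groups}, Princeton University Press, 1939.

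\bibitem{zariski} O.~Zariski, The theorem of Riemann--Roch for high multiples of an effective divisor on an algebraic surface, \emph{Ann. of Math.} 76 (1962), 560--615.

\end{thebibliography}

\end{document}
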